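# Near-Minimax Competition with Linear Decision Rules in a Multi-Armed Bandit Governed by an Unknown Stationary Markov Chain

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study an $N$-armed bandit whose losses are driven by an uncontrolled, stationary, finite Markov chain. The controller sees a feature of the current state and competes with the best fixed linear decision rule of a given dimension. The losses are non-negative, with second moments at most a known $\sigma^2$, and their means are arbitrary. We construct a randomized mirror descent strategy that uses no information about the chain. For fixed dimension and up to logarithmic factors, its excess mean loss at horizon $T$ is at most $\sigma\sqrt N\,(T^{-1/2}+\varepsilon)$, where $\varepsilon$ is the largest relative violation of detailed balance. For every reversible chain this is the rate of the bandit with one state, whatever the number of states and the mixing time. A lower bound in dimension two shows that the dependence on $N$, $T$ and $\varepsilon$ is optimal up to logarithmic factors whenever the rate is below the trivial level $\sigma$.**

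## I. INTRODUCTION

Nazin and Miller [12] considered a bandit whose mean losses depend on the observed state of a stationary Markov chain with $K$ states. They ran mirror descent separately in each state and obtained the excess mean loss
$$\sigma\sqrt{\frac{2N\ln N}{T}}\;\sum_{i=1}^K\sqrt{q_i},$$
where $q$ is the stationary distribution. This bound involves no mixing time. Their tuning uses $q$, and they asked for robust algorithms and convergence rates when $q$ is unknown.

The question is sharpest when the chain has far more states than there are rounds. One must then restrict the decision rules, for example to linear ones. If the stationary law of the features is known, the class can be replaced by a finite net, and the rate $T^{-1/2}$ survives up to logarithms for every stationary chain. If that law is unknown, a single trajectory may reveal very little of it. We determine what can still be achieved. The answer is governed by the departure of the chain from reversibility.

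Earlier work restricts the process in other ways. For independent features, Beygelzimer et al. [4] obtain the square-root rate for VC classes of rules. Gamarnik's learning bounds [10] depend on the spectral gap. The recent results [6] on Markovian contexts assume mixing and linear mean losses. With full feedback, learning is also possible under constraints on the conditional laws [5] or with a simulator of the process [17]. The closest precedent for our use of reversibility is due to Aldous and Vazirani [1]. They prove a square-root mistake bound for noiseless classification along a reversible chain when the successive hypotheses are monotone.

Our first step follows the sequential covering approach (cf. [19]). Along a reversible trajectory, a fixed rule can be reproduced by switching among polynomially many experts built from observed features. Our bound on the number of switches is about $\sqrt T$, so the usual tracking guarantee [2] gives only the rate $T^{-1/4}$. The switches are clustered, however: the square roots of the segment lengths also sum to about $\sqrt T$.

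The main difficulty is to exploit this clustering with bandit feedback, under which small regret on every interval is impossible [8]. Change detection methods [3], [7], [16], [18] do not apply directly, because the mean losses and the best arm can vary arbitrarily inside a segment. We borrow their randomly scheduled trials at all time scales. We pay for additional trials and for restarts with the losses that successful trials have saved. Qian and Wei [14] also use negative regret to offset exploration, in a model with deterministic losses.

Section II states the problem and Section III the results. Section IV defines the strategy. Section V gives the example proving the lower bound, and Section VI concludes. The upper bounds are proved in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$. Intervals of time are sets of integers. The *weight* of an interval $I$ is $r(I)=\sqrt{|I|}$, and the weight of a family is the sum of the weights of its members. Throughout, $T,N\ge2$ and $L=\lceil\log_2T\rceil+1$. The constants $c,C>0$ are absolute, and $C_d$ depends only on $d$. Their values may change between occurrences.

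## II. STATEMENT OF PROBLEM

### A. Preliminaries

Let $(z_t)$ be a homogeneous Markov chain on a finite set, with transition probabilities $\pi_{ij}$. At time $t$ the controller observes a feature $x_t=\phi(z_t)$, chooses an arm $u_t\in[N]$, and observes only the loss $\xi_t(u_t)$. The map $\phi$ need not be injective. The controller's random draws are independent of the chain and of the loss vectors $\xi_t$, and its actions affect neither. Put
$$\Phi_T=\frac1T\sum_{t=1}^T\xi_t(u_t).$$

We assume the following.

**A1.** The chain starts from a stationary distribution $q$.

**A2.** Given the trajectory of the chain, the vectors $\xi_1,\xi_2,\dots$ are independent.

**A3.** Given the trajectory, $\xi_t(\ell)$ is non-negative, has mean $a(z_t,\ell)$, and has second moment at most $\sigma^2$.

The controller knows $N$, $T$ and $\sigma$. It does not know the state set, $\pi$, $q$, $\phi$ or $a$.

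Define the *irreversibility* of the chain, with $0/0=0$, by
$$\varepsilon=\max_{i,j}\frac{|q_i\pi_{ij}-q_j\pi_{ji}|}{q_i\pi_{ij}+q_j\pi_{ji}}\in[0,1].\tag{1}$$
It vanishes exactly for reversible chains, including birth-and-death queues and random walks on weighted undirected graphs.

### B. Control strategies

Each feature $x$ specifies $m$ known affine functions $f_x^1,\dots,f_x^m$ of a parameter $w\in\mathbb R^d$. We call them the *tests* of $x$. Let $\Psi$ be a known finite family of maps with values in $[N]$. The comparison class consists of the rules
$$\rho_{w,\psi}(x)=\psi\big(x,\operatorname{sgn}f_x^1(w),\dots,\operatorname{sgn}f_x^m(w)\big),\qquad w\in\mathbb R^d,\ \psi\in\Psi.\tag{2}$$
No norm bound or margin is imposed.

The main example is the class of *linear rules*. Here $x=(x^{(1)},\dots,x^{(N)})$ with $x^{(\ell)}\in\mathbb R^d$, and
$$\rho_w(x)=\arg\min_\ell\,\langle w,x^{(\ell)}\rangle,\tag{3}$$
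with ties resolved by the smallest index. This class has $m\le N^2$ and $|\Psi|=1$. The form (2) also covers decision trees of fixed size with linear splits. Tests that are polynomial in the parameters are covered by taking their monomials as coordinates of $w$.

The benchmark is
$$A^*=\min_{w,\psi}\sum_iq_i\,a\big(i,\rho_{w,\psi}(\phi(i))\big).$$

*Remark 1:* If some rule in the class picks a best arm in every state, then $A^*=\sum_iq_i\min_\ell a(i,\ell)$, which is the benchmark $A_{\min}$ of [12]. The upper bound does not need this assumption. The comparison rule is fixed, and may not be chosen after seeing the trajectory. □

## III. MAIN RESULTS

**Theorem 1.** *Under A1–A3, the strategy of Section IV satisfies*
$$\mathbb E\,\Phi_T-A^*\le C_d\,\sigma L^{d+8}\sqrt{N\ln(mT|\Psi|)}\,\Big(\frac1{\sqrt T}+\varepsilon\Big).\tag{4}$$
*The strategy does not use $\varepsilon$.*

The proof rests on a result that involves no Markov chain. Let $\mathcal E$ be a finite set of experts. Expert $e$ recommends an arm $e_t$, which is revealed before the action at time $t$.

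**Theorem 2.** *Let all recommendations be fixed in advance. Let the loss vectors be independent and non-negative, with arbitrary fixed means $a_t(\ell)$ and second moments at most $\sigma^2$. For every partition of $[T]$ into intervals $I_1,\dots,I_S$ and all $e^1,\dots,e^S\in\mathcal E$, the strategy of Sections IV-A and IV-B satisfies*
$$\mathbb E\sum_{t=1}^T\xi_t(u_t)-\sum_{j=1}^S\sum_{t\in I_j}a_t(e^j_t)\le C\sigma L^{15/2}\sqrt{N\ln(T|\mathcal E|)}\;\sum_{j=1}^S\sqrt{|I_j|}.\tag{5}$$
*The strategy uses no information about the partition.*

**Theorem 3.** *Consider the linear rules (3) with $d=2$. For every strategy and every $\varepsilon_0\in[0,1]$, there is a system satisfying A1–A3, with $\varepsilon\le\varepsilon_0$ and $A^*=A_{\min}$, for which*
$$\mathbb E\,\Phi_T-A^*\ge c\,\sigma\min\Big\{1,\ \sqrt N\Big(\frac1{\sqrt T}+\varepsilon_0\Big)\Big\}.\tag{6}$$

The excess loss never exceeds $\sigma$. Hence (4) and (6) determine the minimax rate for linear rules in every fixed dimension $d\ge2$, up to logarithmic factors.

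*Remark 2:* With the arms as experts, (5) gives regret of order $\sqrt{NST}$, up to logarithms, without knowledge of $S$. This is impossible against an adversary who reacts to the controller [11], so the proof must use the fact that the losses are exogenous. We use Theorem 2 as a tool and make no priority claim for this special case. □

## IV. DEFINITION OF THE RANDOMIZED STRATEGY

Divide the losses by $\sigma$, so that $\sigma=1$ and all means lie in $[0,1]$. Set
$$\delta=T^{-4},\qquad H=\ln\frac{|\mathcal E|+1}{\delta},\qquad\lambda=7\sqrt{NLH},$$
$$\theta=8L,\qquad\alpha=14L\theta,\qquad\Gamma=16000L^5\lambda .$$
Note that $H\ge L$ and $\ln(1/\delta)\le3L$.

### A. Mirror descent routine

The routine $\mathrm{MD}(n)$ runs for at most $n$ rounds, at temperature $\beta=\sqrt{NLn/H}$. It keeps a dual variable $\zeta(e)$ for each of its experts, initially zero. The Gibbs distribution, proportional to $e^{-\zeta(e)/\beta}$, induces a distribution $p_t$ on arms through the current recommendations.

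In each round the routine is *served* with probability $1/L$, independently of its past and of its draw $u\sim p_t$. When it is served, $u$ is played and every expert recommending $u$ is updated by
$$\zeta(e)\leftarrow\zeta(e)+\beta\ln\Big(1+\frac{L\,\xi_t(u)}{\beta\,p_t(u)}\Big).\tag{7}$$
Otherwise there is no update. This is the Exp4 algorithm [2] with a logarithmically smoothed gradient (cf. [13], [15]).

### B. Probes and restarts

Time is divided into *epochs*. An epoch consists of consecutive *runs* of nominal lengths $1,2,4,\dots$. Let $R$ be the nominal interval of a run. Repeated halving of $R$ gives a binary tree of *blocks*, with at most $L$ levels.

At the start of a run, a fresh copy of $\mathrm{MD}(|R|)$ is started on $\mathcal E$. We call it the *base*. In every round the base draws an arm $v_t$.

A block $J\ne R$ may be *opened* when it begins. This starts a *probe*, which is a fresh copy of $\mathrm{MD}(|J|)$ on $\mathcal E$ together with an extra expert recommending $v_t$. When an opened block ends, it may be declared *successful*.

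Let $h_s(I)$ be the total weight of the successful blocks contained in $I$ and completed by time $s$. At time $s$, a block $I$ is

- *confirmed* if $h_s(I)\ge r(I)/\theta$;
- *alert* if $I=R$ or one of its two children is confirmed.

Round $t$ of a run proceeds as follows.

1. For each block $J\ne R$ beginning at $t$, let $I(J)$ be its smallest strict ancestor that is alert at time $t-1$. Using a fresh coin, open $J$ with probability
$$P_J=\min\{1,\ \alpha\,r(J)/r(I(J))\}.\tag{8}$$
2. Draw $v_t$. Independently draw a channel $\chi_t$ uniformly from $\{*,0,\dots,L-2\}$.
3. If $\chi_t=*$, play $v_t$ and serve the base. If $\chi_t=i$ and an opened block of length $2^i$ contains $t$, serve its probe. Otherwise play $v_t$ and serve no routine.
4. For each opened block $J$ ending at $t$, with $|J|=2^i$, compute
$$Y_J=\sum_{s\in J}\big(\mathbf 1_{\{\chi_s=*\}}-\mathbf 1_{\{\chi_s=i\}}\big)\min\{\xi_s(u_s),r(J)\}.$$
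Declare $J$ successful if $Y_J\ge\Gamma r(J)$.
5. If $R$ is confirmed, end the epoch and begin a new one. Otherwise, if $R$ has ended, begin the next run of the epoch.

*Remark 3:* The base learns only from channel $*$. Within a run, its trajectory therefore does not depend on which probes are opened. □

### C. Experts

We use Fourier–Motzkin elimination. For a finite set $F$ of affine functions of $w$, put $D_d(F)=F$. Suppose that $D_j(F)$ consists of functions of $w_1,\dots,w_j$. If a member $f$ has a nonzero coefficient of $w_j$, let $\bar f$ be $f$ divided by that coefficient. Let $D_{j-1}(F)$ consist of all differences $\bar f-\bar g$ and all members of $D_j(F)$ that do not involve $w_j$.

The *cells* of $F$ are the classes of points at which all functions in $\bigcup_jD_j(F)$ have the same signs. Enlarging $F$ refines the cells. We have $|D_{j-1}|\le|D_j|^2$, and $n$ affine functions on $\mathbb R^d$ have at most $(2n+1)^d$ sign vectors. Hence $F$ has at most $(|F|+2)^{C_d}$ cells.

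An expert is specified by a time $s\in\{0,\dots,T\}$, a cell number, and a map $\psi\in\Psi$. After seeing $x_s$, it selects a point $\hat w$ in that cell of the tests of $x_1,\dots,x_s$, by a fixed convention. It recommends $\rho_{\hat w,\psi}(x_t)$ for all $t\ge s$. It recommends arm 1 before time $s$, or if the cell does not exist. Thus
$$\ln(T|\mathcal E|)\le C_d\ln(mT|\Psi|).\tag{9}$$

## V. EXAMPLE: A BIASED WALK ON A CYCLE

We prove Theorem 3, with $\sigma=1$. For real numbers $y_1,\dots,y_N$, take $x^{(\ell)}=(y_\ell^2,-2y_\ell)$. The rule with $w=(1,y)$ then selects the $y_\ell$ nearest to $y$.

In particular, a system with one state can represent any Bernoulli bandit. For every strategy, some such bandit has excess mean loss at least
$$c\min\{1,\sqrt{N/T}\}\tag{10}$$
by [2, Theorem 5.1 and its proof]. We may therefore assume $T\ge N$. Put $\varepsilon=\min\{\varepsilon_0,N^{-1/2}\}$.

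Consider the stationary walk on a long cycle that moves forward with probability $(1+\varepsilon)/2$ and backward otherwise. Its irreversibility is $\varepsilon$. Cut the cycle into consecutive groups of $2\lceil3\sqrt N\rceil+1\le9\sqrt N$ sites. Assign independent uniform digits $\omega_j\in[N]$ to the groups.

The digits $\omega_1,\dots,\omega_{j-1}$ specify an $N$-adic subinterval of $[0,1]$. In group $j$, let $y_1,\dots,y_N$ be the midpoints of its $N$ equal parts. Arm $\omega_j$ has loss 0 and the other arms have loss 1. The midpoint of the interval specified by all the digits gives a rule with zero loss, so $A^*=A_{\min}=0$.

Take the cycle so long that, with probability at least $1/2$, the walk starts more than $T$ sites from the junction between the last and first groups. Condition on this event. By time $\lceil T/2\rceil$, the expected number of group centres reached ahead of the starting point is at least
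$$\frac{\varepsilon(T/2-1)}{9\sqrt N}-1 .$$

After first reaching such a centre, the walk stays in that group for $\lfloor N/2\rfloor$ rounds with probability at least $7/8$. Indeed, its drift over this period is at most $\sqrt N/2$, and Kolmogorov's inequality bounds the probability of a fluctuation larger than $2\sqrt N$ by $1/8$.

On this event, the first $\lfloor N/2\rfloor$ visits to the group occur by time $T$ and before any higher group is visited. Given the walk, the digit of the group can be learned during these visits only by trying arms. The $i$-th visit therefore has expected loss at least $1-i/N\ge1/2$.

Averaging over the digits gives $\mathbb E\Phi_T\ge c\,\varepsilon\sqrt N-CN/T$, and some fixed choice of digits attains this bound. Since $N/T\le\sqrt{N/T}$, a suitable convex combination of this bound and (10) proves (6). ▲

## VI. CONCLUSIONS

For linear rules of fixed dimension and a stationary reversible chain, ignorance of the chain costs only logarithmic factors. For general stationary chains, the additional worst-case cost is of order $\sigma\min\{1,\varepsilon\sqrt N\}$, up to logarithms. One strategy attains both rates.

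We have not optimized the constants or the logarithmic powers, and (4) is not numerically useful at ordinary horizons. The number of experts is polynomial in $mT$ only for fixed $d$. Finding a practical strategy with the same rate, and the correct dependence on $d$, remain open.

## APPENDIX

Throughout, $\sigma=1$.

### A. Gibbs distribution and martingale estimates

**Lemma 1.** *With probability at least $1-2\delta$, the routine $\mathrm{MD}(n)$ satisfies*
$$\sum_t\big(\langle p_t,a_t\rangle-a_t(e_t)\big)\le3\sqrt{NLHn}$$
*for each of its experts and each initial segment of its rounds.*

*Proof.* Let $M\le|\mathcal E|+1$ be the number of experts. Put $\kappa_t=L\xi_t(u)/(\beta p_t(u))$ if the routine is served, and $\kappa_t=0$ otherwise. Expectations are conditional on the past and on the current recommendations.

By (7), the sum $W=\sum_ee^{-\zeta(e)/\beta}$ is multiplied in round $t$ by $1-y_t$, where $y_t=p_t(u)\kappa_t/(1+\kappa_t)$. Since $\kappa/(1+\kappa)\ge\kappa-\kappa^2$,
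$$\mathbb Ey_t\ge\langle p_t,a_t\rangle/\beta-NL/\beta^2 .$$
The quantity $e^{\zeta(e)/\beta}$ is multiplied by a factor with mean $1+a_t(e_t)/\beta$. Therefore
$$\frac WM\exp\Big(\sum_t\mathbb Ey_t\Big)\qquad\text{and}\qquad\exp\Big(\frac{\zeta(e)-\sum_ta_t(e_t)}\beta\Big)$$
are non-negative supermartingales starting at 1.

By Ville's inequality, with probability at least $1-2\delta$ the first stays below $1/\delta$ and the second stays below $M/\delta$ for every $e$. Since $W\ge e^{-\zeta(e)/\beta}$, the regret is at most $2\beta H+NLn/\beta=3\sqrt{NLHn}$. ▲

We also use two standard estimates. Let $X_i\in[0,v]$ be adapted variables with conditional means $\bar X_i$. Each of
$$\sum X_i\le2\sum\bar X_i+3Lv,\qquad\sum\bar X_i\le2\sum X_i+6Lv\tag{11}$$
holds for all partial sums with probability at least $1-\delta$. They follow from Ville's inequality, since $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

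### B. Proof of Theorem 2

Fix the partition and its experts. Write $a_t^*=a_t(e_t^j)$ for $t\in I_j$.

**Step 1: virtual probes.** Condition on the history before a run. For the analysis, continue the run to the end of $R$, using zero losses and arbitrary recommendations after time $T$.

For every block $J\ne R$, define a virtual probe. It makes its own draws and receives the losses of those draws on its channel. Define $Y_J$ from these losses and those of the base. If $J$ is opened, its virtual and real probes coincide.

The base, the virtual probes and all the numbers $Y_J$ are jointly independent of the opening coins.

Let $p_t^J$ be the arm distribution of probe $J$, and put
$$b_t=a_t(v_t),\qquad g(I)=\sum_{t\in I}(b_t-a_t^*),\qquad S_J=\frac1L\sum_{t\in J}\big(b_t-\langle p_t^J,a_t\rangle\big).$$
Outside an event of probability $CT\delta$, the following hold.

- **(a)** On every initial segment of $R$, $\sum_t(b_t-a_t(e_t))\le\lambda r(R)$ for all $e\in\mathcal E$.
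- **(b)** Every initial partial sum of $S_J$ is at least $-\lambda r(J)$. If $J$ lies in one interval $I_j$, then $LS_J\ge g(J)-\lambda r(J)$.
- **(c)** $|Y_J-S_J|\le\lambda r(J)$.

Statement (a) follows from Lemma 1 and Azuma's inequality for the draws $v_t$. Statement (b) is Lemma 1, applied to the extra expert and to $e^j$.

For (c), truncation at $r=r(J)$ changes each mean loss by at most $1/r$, so the total bias is at most $r$. The centred increments of $Y_J$ are bounded by $2r$, and their conditional variances sum to at most $r^2$. Freedman's inequality bounds their sum by $(\sqrt{6L}+4L)r$ with probability at least $1-2\delta$. The total error is at most $7Lr\le\lambda r$.

Just before the channel is drawn, the conditional mean of the actual loss is
$$\bar a_t=b_t-\frac1L\sum_{J\ni t,\ J\text{ opened}}\big(b_t-\langle p_t^J,a_t\rangle\big).\tag{12}$$
It therefore suffices to bound $\sum_t(\bar a_t-a_t^*)$.

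In Steps 2 and 3 we fix all randomness of the run except the opening coins, and assume (a)–(c). We expose the coins in the order in which their blocks begin.

**Step 2: the cost of probing.** Suppose that a block $A$ is not confirmed at time $s$. On each level, the confirmed sub-blocks of $A$ are disjoint, so their weight is at most $\theta h_s(A)<r(A)$. A parent has $\sqrt2$ times the weight of a child. Allowing also for $A=R$, we obtain
$$\sum_{I\subseteq A,\ I\text{ alert at }s}r(I)\le2L\,r(A).\tag{13}$$

All opening decisions of the actual run are made while $R$ is unconfirmed. The sub-blocks of a block $I$ have total length at most $L|I|$. Thus (8) and (13) give, for these decisions,
$$\sum_JP_J\,r(J)\le\alpha\sum_J\frac{|J|}{r(I(J))}\le2\alpha L^2r(R).$$
By (11), the opened blocks have weight at most $450L^4r(R)$, except with probability $\delta$.

Let $R'$ be the part of $R$ actually played, and let $\tau$ be its last round. By (c), a successful block has $S_J\ge(\Gamma-\lambda)r(J)$. Using (b) for the other opened blocks, we obtain from (12)
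$$\sum_{t\in R'}(\bar a_t-a_t^*)\le g(R')+450L^4\lambda\,r(R)-\Gamma h_\tau(R).\tag{14}$$

**Step 3: a large gain causes a restart.** Fix a proper initial segment $Q$ of $R$, ending at time $s$. Put $V=\sum_jr(I_j\cap Q)$. We show that, outside an event of probability $2T\delta$,
$$R\text{ is unconfirmed at }s\quad\Longrightarrow\quad g(Q)\le CL^2\Gamma\,\big(V+r(R)\big).\tag{15}$$

*Decomposition.* Partition each $I_j\cap Q$ into maximal blocks, called *pieces*. It contains at most two pieces of each length, so all pieces together have weight at most $7V$.

A strict ancestor of a piece is either a union of pieces or the unique block on its level that straddles the end of $Q$. Since the square root is subadditive, these ancestors, including $R$, have weight at most
$$7LV+4r(R).\tag{16}$$

Put $\Gamma_1=3L\Gamma$ and $\Gamma_2=3L\Gamma_1$. Starting from the pieces, repeatedly split any block $I$ with $g(I)>\Gamma_2r(I)$. Singletons are never split. Call a terminal block $J$ a *target* if $g(J)\ge\Gamma_1r(J)$.

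The targets are disjoint and do not depend on the opening coins. By (b) and (c), every opened target is successful.

Let $U$ be the weight of the targets and $B$ the weight of the split blocks. The children of split blocks have weight $\sqrt2B$. On any one level, the split blocks are disjoint unions of terminal blocks, so their gains sum to at most $\Gamma_2U+\sqrt2\,\Gamma_1B$. Summing over levels gives
$$\Gamma_2B\le L\big(\Gamma_2U+\sqrt2\,\Gamma_1B\big).$$
This proves the first inequality below. The second follows by summing over all terminal blocks:
$$B\le2LU,\qquad g(Q)\le\Gamma_2U+\Gamma_1\big(7V+\sqrt2B\big).\tag{17}$$

*Pruning.* Process the blocks $A\ne R$ that strictly contain a target, in order of increasing length. Let $\mathcal G(A)$ be the set of targets in $A$ that remain just before $A$ is processed. Remove every $J\in\mathcal G(A)$ such that $J$ and all later members of $\mathcal G(A)$ have total weight less than $2r(A)/\theta$.

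This removes weight less than $2r(A)/\theta$. Let $\mathcal G(R)$ be the set of final survivors. None of these sets depends on the coins.

For each of these blocks $A$, and for $A=R$, let $\mathcal G'(A)$ consist of those $J\in\mathcal G(A)$ with $I(J)\subseteq A$ and $P_J<1$. Membership is determined before the coin of $J$ is tossed. The variable $\mathbf 1_{\{J\text{ opened}\}}\,r(I(J))/\alpha$ is at most $r(A)/\alpha$ and has conditional mean $r(J)$. By (11), outside an event of probability $2T\delta$, all these $A$ satisfy
$$\sum_{J\in\mathcal G'(A)}r(J)\le\frac2\alpha\sum_{J\in\mathcal G'(A),\ J\text{ opened}}r(I(J))+\frac{6L}\alpha\,r(A).\tag{18}$$

*Claim.* Suppose that a block $A\subseteq Q$ contains an opened target that was not removed at $A$ or at a smaller block. Then $A$ is confirmed by its end.

We use induction on $|A|$. If $A$ is itself that target, it is successful and hence confirmed.

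Otherwise, let $J\in\mathcal G(A)$ be opened and let $J'\in\mathcal G(A)$ be later. Let $A'$ be the smallest block containing both. The child of $A'$ that contains $J$ ends before $J'$ begins, and by induction it is confirmed by then. So $A'$ is alert when $J'$ begins, and
$$I(J')\subseteq A'.\tag{19}$$

This has two consequences.

- Every member $J'$ of $\mathcal G(A)$ that follows an opened member satisfies $I(J')\subseteq A$.
- Two opened members with the same value of $I(\cdot)$ lie in different children of that block. Hence each alert block occurs at most twice on the right of (18).

Suppose that $A$ is unconfirmed at its end. By (13) and (18), the weight of $\mathcal G'(A)$ is at most $14Lr(A)/\alpha=r(A)/\theta$. The opened members of $\mathcal G(A)$, which include all those with $P_J=1$, are successful and so have weight less than $r(A)/\theta$. Thus
$$\text{the members of }\mathcal G(A)\text{ that are opened or have }I(J)\subseteq A\text{ weigh less than }2r(A)/\theta.\tag{20}$$
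By the first consequence, every opened member of $\mathcal G(A)$ would then have been removed at $A$. This contradiction proves the claim.

Now suppose that $R$ is unconfirmed at time $s$. The claim gives (19) for $\mathcal G(R)$ as well, because the child used there lies in $Q$. The derivation of (20) therefore applies to $A=R$ at time $s$. Every target has $I(J)\subseteq R$, so the survivors weigh less than $2r(R)/\theta$.

A block that strictly contains a target is either a split block or a strict ancestor of a piece. Adding the removed and surviving weights, and using (16) and (17), we find
$$U\le\frac2\theta\big(B+7LV+4r(R)\big)\le\frac U2+\frac74V+\frac{r(R)}L .$$
Hence $U\le4(V+r(R))$, and (17) gives (15).

**Step 4: summation.** Take a union bound over the segments $Q$ and over the at most $T$ runs. All the estimates above then hold except with probability $CT^3\delta=C/T$. The exceptional event contributes at most $C$ to the expected regret.

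Consider first an epoch that lies in a single interval $I_j$ and ends by confirmation. Let $R$ be its last run. The weights of its runs sum to at most $4r(R)$. By (a) and (14), its contribution is at most
$$4\cdot451L^4\lambda\,r(R)-\frac\Gamma\theta\,r(R)\le0 .$$

Consider any other epoch $E$. In each of its runs, apply (15) to $R'$ without its last round, and then use (14). The run contributes at most
$$CL^2\Gamma\Big(r(R)+\sum_jr(I_j\cap R')\Big).$$
The nominal length of the last run is at most $|E|$, so the weights of the runs sum to at most $4r(E)\le4\sum_jr(I_j\cap E)$. At most two intervals $I_j$ meet a given $R'$ without lying in it. The epoch therefore contributes at most
$$CL^2\Gamma\sum_jr(I_j\cap E).$$

Each $I_j$ meets at most three epochs of this second kind: two that cross its endpoints, and the final epoch. Since $L^2\Gamma\le CL^{15/2}\sqrt{N\ln(T|\mathcal E|)}$, inequality (5) follows. ▲

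### C. Cells along a reversible chain

Fix $w\in\mathbb R^d$. For a sequence of states and an interval $I$ of its indices, let $F_I$ be the set of their tests. The next proof uses the classical device of squaring a one-sided record probability to obtain a two-sided one (cf. [9]).

**Lemma 2.** *Let the chain be stationary and reversible, and let $k\le n\le2^{L-1}$ be powers of two. The probability that some test in $F_{[1,k]}$ has non-constant sign on the cell of $F_{(k,n]}$ containing $w$ is at most $d\,4^dL^{d-1}\sqrt{k/n}$.*

*Proof.* Let $\mathcal C_j(I)$ be the set of points at which all members of $D_0(F_I),\dots,D_j(F_I)$ have the same signs as at $w$. For a power of two $l\le n$, say that $(j,l)$ *fails* if some member of $D_j(F_{[1,l]})$ has non-constant sign on $\mathcal C_j((l,n])$. We must bound the probability that $(d,k)$ fails. The pair $(0,l)$ never fails.

For $j\ge1$ and each choice of sign, define
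$$\mu_j^\pm(I)=\min\big\{|\bar f(w)|:\ f\in D_j(F_I)\text{ involves }w_j,\ \pm\bar f(w)\ge0\big\},$$
with $\min\emptyset=\infty$. These quantities do not increase when $I$ grows. Consider the record condition
$$\mu_j^\pm([1,l])<\mu_j^\pm((l,l']),\tag{21}$$
which we declare to be true when $l'=l$.

Suppose that $(j,l)$ fails. Let $l'$ be the largest power of two in $[l,n]$ for which (21) holds with some sign. We claim that either $l'=n$ or $(j-1,2l')$ fails.

Assume the contrary. Since $\mathcal C_j((l,n])\subseteq\mathcal C_{j-1}((2l',n])$, every member of $D_{j-1}(F_{[1,2l']})$ has constant sign on $\mathcal C_j((l,n])$. This covers the members of $D_j(F_{[1,l]})$ that do not involve $w_j$.

Let $f$ be any other member, say with $\bar f(w)\ge0$; the other sign is symmetric. By maximality of $l'$, there is $f'\in D_j(F_{(l,2l']})$ with $0\le\bar f'(w)\le\bar f(w)$. Both $\bar f'$ and $\bar f-\bar f'$ have constant, non-negative signs on $\mathcal C_j((l,n])$. So does their sum $\bar f$. Thus $(j,l)$ does not fail, which proves the claim.

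By iteration, failure of $(d,k)$ produces an index $i\ge1$, a choice of signs, and powers of two
$$l_d=k,\qquad l_j\le l_j',\qquad l_{j-1}=2l_j'\ \ (j>i),\qquad l_i'=n,$$
such that (21) holds for $(l_j,l_j')$ at every level $i\le j\le d$. There are at most $d\,2^dL^{d-1}$ such patterns. Fix one.

Extend the chain to all integer times. Call $s$ a *double time* if the pattern occurs for both $(z_s,z_{s+1},\dots)$ and $(z_s,z_{s-1},\dots)$. By reversibility and the Markov property, these two sequences are independent and identically distributed given $z_s$. Hence
$$\mathbb P(\text{pattern})^2\le\mathbb P(s\text{ is a double time}).\tag{22}$$

Two double times $s<t$ cannot satisfy $2l_j\le t-s<l_j'$. Otherwise each of the windows $[s,s+l_j)$ and $(t-l_j,t]$ would lie in the comparison range of the other. By (21), each would have a strictly smaller value of $\mu_j^\pm$ than the other.

Let $\nu(l)$ be the largest number of double times in an interval of length $l$. The preceding observation gives $\nu(l_j')\le\nu(2l_j)$. Thus $\nu(l_d')\le2k$, and for $j<d$,
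$$\nu(l_j')\le\nu(4l_{j+1}')\le4\nu(l_{j+1}').$$
So $\nu(n)\le4^dk$. By stationarity, the right side of (22) is at most $4^dk/n$. Summing over the patterns proves the lemma. ▲

### D. Proof of Theorem 1

We first transfer Lemma 2 to a general stationary chain. Discard the states with $q_i=0$ and put
$$\tilde\pi_{ij}=\frac{q_i\pi_{ij}+q_j\pi_{ji}}{2q_i}.$$
This chain is reversible and has the same stationary distribution.

On paths of length $n$, the density of the original law with respect to the new one is $\Lambda=\prod_t(1+\eta_t)$. By (1), $|\eta_t|\le\varepsilon$, and the $\eta_t$ are martingale differences under the new law. Hoeffding's lemma gives
$$\tilde{\mathbb E}\Lambda^L\le\tilde{\mathbb E}\exp\Big(L\sum_t\eta_t\Big)\le\exp(L^2\varepsilon^2n/2).$$

Let $p$ be the bound in Lemma 2, so that $p\ge2^{-L}$. If $L\varepsilon^2n\le1$, Hölder's inequality shows that the event in that lemma has probability at most
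$$p^{1-1/L}\exp(L\varepsilon^2n/2)\le4p\tag{23}$$
under the original chain. The same bound holds for a path read backwards, since the time reversal has the same irreversibility.

Fix $(w,\psi)$ attaining $A^*$, and let $T'=2^{L-1}<2T$. Call a dyadic interval $(t-k,t]\subseteq[T']$ *settled* if all its tests have constant sign on the cell containing $w$ for the tests of $x_1,\dots,x_{t-k}$.

Apply (23) backwards from $t$, taking $n$ to be the largest power of two not exceeding $\min\{t,1/(L\varepsilon^2)\}$. Further tests only refine the cell, so
$$\mathbb P\big((t-k,t]\text{ is not settled}\big)\le C_dL^{d-1}\sqrt k\,\big(t^{-1/2}+\varepsilon\sqrt L\big).\tag{24}$$
If there is no such $n\ge k$, then (24) holds trivially.

Multiply (24) by $\sqrt k$ and sum over $t=k,2k,\dots,T'$ and over the $L$ possible lengths $k$. The unsettled intervals have expected total weight at most
$$C_dL^{d+1/2}\big(\sqrt T+\varepsilon T\big).$$

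Starting from $[T']$, halve intervals until each is settled or is a singleton. Intersect the resulting intervals with $[T]$ to obtain a partition $I_1,\dots,I_S$. Before intersection, each interval is either $[T']$ or a child of an unsettled interval. Therefore
$$\mathbb E\sum_j\sqrt{|I_j|}\le C_dL^{d+1/2}\big(\sqrt T+\varepsilon T\big).\tag{25}$$

On a settled interval $(t-k,t]$, the rule $\rho_{w,\psi}$ agrees with the expert specified by time $t-k$, the cell of $w$, and $\psi$. On a singleton $\{t\}$, it agrees with the corresponding expert for time $t$.

Finally, condition on the trajectory of the chain. The recommendations, the mean losses and the partition are then fixed, and A2–A3 give the hypotheses of Theorem 2. By A1,
$$\mathbb E\sum_{t=1}^Ta\big(z_t,\rho_{w,\psi}(x_t)\big)=TA^*.$$
Take expectations in (5), insert (9) and (25), and divide by $T$. This gives (4). ▲
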